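\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{myprob}{Problem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bF}{\mathbf F}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\tC}{\widetilde{\mathbf C}}
\newcommand{\tF}{\widetilde{\mathbf F}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\Sch}{Sch}
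\DeclareMathOperator{\diag}{diag}

\title{\bf Linear-Quadratic Mean Field Games with Common Noise on Directed Networks: a Pseudospectral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study linear-quadratic games with common noise, controlled diffusions and indefinite weights, in which each of $N$ agents interacts with a weighted sum of the population. The coefficients are deterministic and common to all agents, and the Riccati equation of an isolated agent is assumed solvable with a uniformly positive effective control weight. The interaction matrices have bounded operator norm, and the largest squared length $\bar\omega_N$ of their rows and columns tends to zero. They need not be symmetric, dense or convergent. We prove that bounded decentralized strategies with vanishing average Nash error exist, for every initial time and all bounded agent-dependent data, if and only if a Riccati equation with a complex parameter has a regular solution at every point of the limiting pseudospectrum of the matrices. The same condition characterizes the existence of bounded centralized open-loop equilibria. When it holds, explicit decentralized strategies have average Nash error $O(\bar\omega_N)$. On the complete graph we obtain the theorem of Si and Shi under weaker hypotheses, with error $O(1/N)$ and with a converse. A production chain shows that eigenvalues cannot replace the pseudospectrum.

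\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field games, common noise, directed networks, Riccati equation, pseudospectrum, $\varepsilon$-Nash equilibrium.

\section{Introduction}

The theory of {\it mean field games} (MFGs), initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, produces strategies that use only local information and are almost in equilibrium when the population is large. For {\it linear-quadratic} (LQ) models one can ask exactly when this works. Huang and Zhou \cite{HZ} characterized asymptotic solvability, defined by bounds on the $N$-player Riccati system, through a limiting Riccati equation. Huang and Yang \cite{HY} extended this to controlled diffusions and obtained $O(1/N)$-Nash feedback strategies. The direct approach is developed further in \cite{LWZ,CSW}.

Si and Shi \cite{SS} treat a general LQ model with common noise, where the state, the control and the state average enter both diffusion terms. Their main result, \cite[Theorem 3.4]{SS}, gives a decentralized $O(N^{-1/2})$-Nash equilibrium.\footnote{This is the order required in \cite[Problem 2.2]{SS}. The proof there writes $O(1/N)$, but the mean square estimates it invokes give $O(N^{-1/2})$ through the Cauchy--Schwarz inequality.} It assumes uniform convexity, four positivity conditions and solvability of a nonsymmetric Riccati equation. The agents have identical data, and each interacts equally with everyone. For nonlinear symmetric games with controlled volatilities, Bayraktar and Horikawa \cite{BH} prove convergence of equilibria with squared error $O(1/N)$ under monotonicity.

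Unequal interactions are often handled through a graphon limit, as in Aurell et al.\ \cite{ACL} and Gao et al.\ \cite{GCH}. Lacker and Soret \cite{LS} analyze an explicit model on general graphs, including the approximate optimality of mean field strategies when degrees are large. Cirant et al.\ \cite{CJR} obtain estimates on networks under semi-monotonicity, and Feng et al.\ \cite{FFI} solve particular games on directed networks. We know of no necessary and sufficient condition in the literature for general sequences of directed networks.

This paper gives such a condition for the model of \cite{SS}, with the average replaced by a weighted sum $\sum_jw_{ij}x_j$. We assume that the matrices $w$ are bounded in operator norm and have small rows and columns, and we keep the positivity condition for an isolated agent. The contributions are the following.
\begin{itemize}
\item We multiply all coupling coefficients by $\lambda\in\mathbb C$ and call $\lambda$ regular if the resulting Riccati equation has a solution with boundedly invertible control weight. Bounded decentralized strategies with vanishing average Nash error exist for all initial times and all bounded data exactly when the limiting pseudospectrum of the matrices consists of regular points (Theorem \ref{thm:iff}). The test set is $\{1\}$ for the complete graph, $[-1,1]$ for the class of symmetric doubly stochastic networks, and the unit disc for all doubly stochastic networks.
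\item Under this condition we construct the strategies and estimate their Nash error and their distance to the exact equilibrium (Theorem \ref{thm:dec}). For identical data and unit row sums, regularity of $\lambda=1$ alone gives agent $i$ an error $O(\sum_jw_{ij}^2)$ (Theorem \ref{thm:each}). On the complete graph this removes the finite-$N$ hypotheses of \cite{SS} and weakens its positivity condition on the mean field Riccati equation to invertibility.
\item We exhibit networks with the same eigenvalues as the complete graph on which the mean field strategies are almost in equilibrium, while the unique exact equilibrium diverges (Section 4).
\end{itemize}

Several ingredients are known. The order $1/N$ on the complete graph appears in \cite{HY} for a related model. Testing a network of identical systems at the eigenvalues of its matrix is a standard idea; see \cite{FM} and, for games, \cite{GCH}. The role of pseudospectra for nonnormal matrices is explained in \cite{TE}. Deducing solvability of a Riccati equation from properties of an operator on the control space follows the viewpoint of \cite{SLY,SXY}, where the operator is positive definite.

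Section 2 states the problems. Section 3 constructs the centralized and decentralized equilibria and proves the converse. Section 4 treats production networks, and Section 5 concludes.

\section{Problem formulation}

Fix $T>0$ and independent real Brownian motions $W_0,W_1,\dots$, where $W_0$ is the common noise. The number of agents $N$ runs through an infinite set of integers. Vectors in $\mathbb R^{n+k}$ are split into a state block and a control block, written $r=(r_x,r_u)$, and square matrices are split accordingly. We put $J=(I_n\ \ 0)$ and
$$
\Sch(H)=H_{xx}-H_{xu}H_{uu}^{-1}H_{ux}.
$$
The transpose is denoted by $\top$, the adjoint by $*$, and the vector of ones by $\one$.

For each $N$ let $w=w^N$ be a real $N\times N$ matrix. For a family $z=(z_1,\dots,z_N)$ write $z_i^w=\sum_jw_{ij}z_j$. Agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^k$. With $z_i=(x_i,u_i)$, the state equation is
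\begin{equation}\label{state}
\left\{\begin{aligned}
dx_i&=(\bA z_i+\bE z_i^w+f_i)dt+(\bC z_i+\bF z_i^w+g_i)dW_i+(\tC z_i+\tF z_i^w+\widetilde g_i)dW_0,\\
x_i(0)&=\xi_i,
\end{aligned}\right.
\end{equation}
and the cost is
\begin{equation}\label{cost}
\mathcal J_i(u)=\frac12\E\Big[\int_0^T\big\|z_i-\bG z_i^w-\eta_i\big\|_{\bQ}^2dt+\big\|x_i(T)-\Gamma_0x_i^w(T)-\eta_{0i}\big\|_G^2\Big],
\end{equation}
where $\|z\|_{\bQ}^2=\langle\bQ z,z\rangle$. The model of \cite{SS} is the case of identical data with $w=\one\one^\top/N$ and
\begin{gather*}
\bA=(A,B),\quad\bC=(C,D),\quad\tC=(\widetilde C,\widetilde D),\quad\bE=(E,0),\quad\bF=(F,0),\quad\tF=(\widetilde F,0),\\
\bQ=\diag(Q,R),\quad\bG=\diag(\Gamma_1,0),\quad Q\ge0,\quad G\ge0.
\end{gather*}

Let $\mathbb F^0$, $\mathbb F^i$ and $\mathbb F$ be the augmented filtrations generated by $W_0$, by $(\xi_i,W_i,W_0)$, and by $W_0$ and all $(\xi_j,W_j)$, $j\le N$. The corresponding spaces of square integrable, progressive, $\mathbb R^k$-valued processes are $\U^0$, $\U^i$ and $\U$. A profile $u\in\U^N$ is {\it decentralized} if $u_i\in\U^i$ for all $i$.

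\begin{myassump}\label{A1}
(i) The matrix coefficients in \eqref{state} and \eqref{cost} are deterministic, bounded, measurable and independent of $i$ and $N$. The weights $\bQ$ and $G$ are symmetric.

(ii) The data $\dd=(\xi_i,f_i,g_i,\widetilde g_i,\eta_i,\eta_{0i})_{i\le N}$ are square integrable. The $\xi_i$ are independent of each other and of the Brownian motions. The processes $f_i,g_i,\widetilde g_i,\eta_i$ are $\mathbb F^0$-progressive, and $\eta_{0i}$ is $\mathcal F_T^0$-measurable.
\end{myassump}

\begin{myassump}\label{A2}
The Euclidean operator norms of the $w^N$ are bounded by a constant $\rho$, and
$$
\bar\omega_N:=\max_i\max\Big\{\sum_jw_{ij}^2,\ \sum_jw_{ji}^2\Big\}\longrightarrow0 .
$$
\end{myassump}

We also write $\omega_i=\sum_jw_{ij}^2$. For example, the normalized adjacency matrix of a directed graph with all in-degrees and out-degrees equal to $p$ has norm $1$ and $\bar\omega_N=1/p$. The degree may grow arbitrarily slowly.

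For a process let $\|u\|^2=\E\int_0^T|u|^2dt$. A trajectory $z=(x,u)$ is identified with the pair $(z(\cdot),x(T))$. For pairs $e=(e(\cdot),e_T)$ we set
$$
\|e\|^2=\E\Big[\int_0^T|e|^2dt+|e_T|^2\Big],\qquad[e,e']=\E\Big[\int_0^T\langle\bQ e,e'\rangle dt+\langle Ge_T,e'_T\rangle\Big].
$$
Thus $\mathcal J_i=\frac12[e_i,e_i]$, where
\begin{equation}\label{ei}
e_i=\big(z_i-\bG z_i^w-\eta_i,\ x_i(T)-\Gamma_0x_i^w(T)-\eta_{0i}\big).
\end{equation}
Families carry the averaged norm, $\|u\|^2=N^{-1}\sum_i\|u_i\|^2$. Likewise $\|\dd\|^2$ is the average over $i$ of the sum of the squared $L^2$ norms of the data. A sequence of profiles or data is {\it bounded} if these norms are bounded in $N$. The {\it Nash error} of agent $i$ is measured against centralized deviations:
$$
\varepsilon_i(u)=\mathcal J_i(u)-\inf_{v\in\U}\mathcal J_i(v,u_{-i}).
$$

\begin{myprob}\label{P1}
Find $u^*\in\U^N$ with $\varepsilon_i(u^*)=0$ for all $i$.
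\end{myprob}

\begin{myprob}\label{P2}
Given a bounded sequence of data, find a bounded sequence of decentralized profiles $\bar u^N$ with $N^{-1}\sum_i\varepsilon_i(\bar u^N)\to0$.
\end{myprob}

The game with initial time $t<T$ is obtained by replacing $[0,T]$ with $[t,T]$ and $W_j$ with $W_j-W_j(t)$. We write the arguments for initial time $0$ unless that time matters. The letter $\kappa$ denotes constants independent of $N$, of the data and of the initial time. Since $\|w\|\le\rho$, It\^o's formula and Gronwall's inequality bound the solution of each linear state system below by $\kappa$ times the norms of its controls, forcing terms and initial values. We call this the {\it standard estimate}.

\section{Main Result}

\subsection{The $N$-player game and its reduction}

Put $\mathcal H(P)=\bQ+J^\top P\bA+\bA^\top PJ+\bC^\top P\bC+\tC^\top P\tC$. The Riccati equation of an isolated agent is
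\begin{equation}\label{P}
\dot P+\Sch(\mathcal H(P))=0,\qquad P(T)=G.
\end{equation}

\begin{myassump}\label{A3}
Equation \eqref{P} has a symmetric solution on $[0,T]$ with $\mathcal R:=\mathcal H(P)_{uu}\ge\delta I$ for some $\delta>0$.
\end{myassump}

This is the usual Riccati form of uniform convexity \cite{SLY}. In the notation of \cite{SS}, $\mathcal R=R+D^\top PD+\widetilde D^\top P\widetilde D$. Assumptions \ref{A1}, \ref{A2} and \ref{A3} are in force throughout this section. Define
$$
\Theta=-\mathcal R^{-1}\mathcal H(P)_{ux},\qquad H^\circ=\mathcal H(P)+J^\top\dot PJ=(-\Theta\ \ I)^\top\mathcal R(-\Theta\ \ I).
$$
For $v\in\U$, let $\zeta=(\bar y,v)$ solve the isolated system of agent $i$,
\begin{equation}\label{iso}
d\bar y=\bA\zeta\,dt+\bC\zeta\,dW_i+\tC\zeta\,dW_0,\qquad\bar y(0)=0.
\end{equation}
Suppose that $z=(x,u)$ satisfies $dx=(\bA z+p_0)dt+(\bC z+p_1)dW_i+(\tC z+p_2)dW_0$ with square integrable inputs. It\^o's formula for $\langle Px,\bar y\rangle$ gives
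\begin{equation}\label{ito}
[z,\zeta]=\E\int_0^T\big\langle H^\circ z+J^\top Pp_0+\bC^\top Pp_1+\tC^\top Pp_2,\ \zeta\big\rangle dt.
\end{equation}

Let $\nabla_i(u)\in\U$ be the gradient of $\mathcal J_i$ in $u_i$. The map $\nabla=(\nabla_1,\dots,\nabla_N)$ is affine on $\U^N$.

\begin{mylem}\label{lem:grad}
For $u\in\U^N$ and $v\in\U$, with $\zeta$ given by \eqref{iso},
\begin{equation}\label{grad}
\big|\langle\nabla_i(u),v\rangle-[e_i,\zeta]\big|\le\kappa\sqrt{\omega_i}\,\|e_i\|\|v\|.
\end{equation}
There is $\omega_*>0$, independent of $N$, such that $\omega_i\le\omega_*$ implies
\begin{equation}\label{gap}
\kappa^{-1}\|\nabla_i(u)\|^2\le\varepsilon_i(u)\le\kappa\|\nabla_i(u)\|^2.
\end{equation}
\end{mylem}

\begin{proof}
Replace $u_i$ by $u_i+v$, and let $\delta z_j$ and $\delta e_i$ be the resulting changes. The standard estimate gives $\sum_j\|\delta z_j\|^2\le\kappa\|v\|^2$, so $\|\delta z_i^w\|\le\kappa\sqrt{\omega_i}\|v\|$ by the Cauchy--Schwarz inequality. The difference $\delta z_i-\zeta$ solves the isolated system with zero control, forced by $\delta z_i^w$. Hence $\|\delta e_i-\zeta\|\le\kappa\sqrt{\omega_i}\|v\|$. Since
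$$
\mathcal J_i(u_i+v,u_{-i})-\mathcal J_i(u)=[e_i,\delta e_i]+\tfrac12[\delta e_i,\delta e_i],
$$
we obtain \eqref{grad}.

By \eqref{ito}, $[\zeta,\zeta]\ge\delta\|v-\Theta\bar y\|^2$. The standard estimate for \eqref{iso}, with $v-\Theta\bar y$ regarded as the input, gives $\|v\|\le\kappa\|v-\Theta\bar y\|$. For small $\omega_i$ we therefore have $\kappa^{-1}\|v\|^2\le[\delta e_i,\delta e_i]\le\kappa\|v\|^2$. Minimizing over $v$ proves \eqref{gap}.
\end{proof}

The private noises prevent $\nabla$ from being a function of the matrix $w$. The following change of variables removes this obstacle, up to a small error. For $a\in\U^N$ let $\mu_i=(m_i,a_i)$ solve
\begin{equation}\label{mean}
dm_i=(\bA\mu_i+\bE\mu_i^w+f_i)dt+(\tC\mu_i+\tF\mu_i^w+\widetilde g_i)dW_0,\qquad m_i(0)=\E\xi_i.
\end{equation}
Define $\cS a=u$, where $\bar z_i=(\bar x_i,u_i)$ solves
\begin{equation}\label{aux}
\left\{\begin{aligned}
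d\bar x_i&=(\bA\bar z_i+\bE\mu_i^w+f_i)dt+(\bC\bar z_i+\bF\mu_i^w+g_i)dW_i+(\tC\bar z_i+\tF\mu_i^w+\widetilde g_i)dW_0,\\
u_i&=a_i+\Theta(\bar x_i-m_i),\qquad\bar x_i(0)=\xi_i.
\end{aligned}\right.
\end{equation}
If $a$ is $\mathbb F^0$-adapted, then $\cS a$ is decentralized. Substituting $a=u-\Theta(\bar x-m)$ into \eqref{mean} and \eqref{aux} shows that $\cS$ is an affine bijection of $\U^N$, with
\begin{equation}\label{Sbound}
\|\cS a\|\le\kappa(\|a\|+\|\dd\|),\qquad\|a\|\le\kappa(\|\cS a\|+\|\dd\|).
\end{equation}
Let $\cS_0$ be this map for $w=0$ and zero data. It is a linear isomorphism that acts on each agent separately.

For $c\in\U$ let $\nu=(y,c)$ solve
\begin{equation}\label{test}
dy=\bA\nu\,dt+\tC\nu\,dW_0
\end{equation}
with $y(0)=0$. Define the affine map $\Psi:\U^N\to\U^N$ by
\begin{equation}\label{Psi}
\langle\Psi_i(a),c\rangle=\E\Big[\int_0^T\langle H^\circ\mu_i+L\mu_i^w+l_i,\nu\rangle dt-\big\langle G(\Gamma_0m_i^w(T)+\eta_{0i}),y(T)\big\rangle\Big],
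\end{equation}
where
$$
L=J^\top P\bE+\bC^\top P\bF+\tC^\top P\tF-\bQ\bG,\qquad l_i=J^\top Pf_i+\bC^\top Pg_i+\tC^\top P\widetilde g_i-\bQ\eta_i .
$$

\begin{mylem}\label{lem:red}
For every $a\in\U^N$,
\begin{equation}\label{red}
\big\|\cS_0^*\nabla(\cS a)-\Psi(a)\big\|\le\kappa\sqrt{\bar\omega_N}\,(\|a\|+\|\dd\|).
\end{equation}
\end{mylem}

\begin{proof}
Put $b=\|a\|+\|\dd\|$, and let $z$ solve \eqref{state} for $u=\cS a$. Take $c\in\U^N$ and $v=\cS_0c$, with trajectories $\nu_i$ from \eqref{test} and $\zeta_i$ from \eqref{iso}. With $\widehat\Theta=\binom{I}{\Theta}$,
\begin{equation}\label{graph}
\bar z_i-\mu_i=\widehat\Theta(\bar x_i-m_i),\qquad\zeta_i-\nu_i=\widehat\Theta(\bar y_i-y_i).
\end{equation}

The process $\chi_i=(\bar x-m)_i^w$ satisfies
$$
d\chi_i=\bA\widehat\Theta\chi_i\,dt+\tC\widehat\Theta\chi_i\,dW_0+\sum_jw_{ij}\sigma_j\,dW_j,\qquad\chi_i(0)=\sum_jw_{ij}(\xi_j-\E\xi_j),
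$$
where $\sigma_j=\bC\bar z_j+\bF\mu_j^w+g_j$. The terms in each sum are orthogonal, so
$$
\sup_t\E|\chi_i(t)|^2\le\kappa\sum_jw_{ij}^2\big(\E|\xi_j|^2+\|\sigma_j\|^2\big).
$$
Average over $i$, and repeat the argument for $\bar y-y$ with $w^\top$ in place of $w$. This gives
\begin{equation}\label{small}
\|(\bar z-\mu)^w\|\le\kappa\sqrt{\bar\omega_N}\,b,\qquad\|(\zeta-\nu)^{w^\top}\|\le\kappa\sqrt{\bar\omega_N}\,\|c\|.
\end{equation}

Let $\bar e_i$ be \eqref{ei} with $(\bar z_i,\mu_i^w)$ in place of $(z_i,z_i^w)$. The family $z-\bar z$ solves \eqref{state} with zero controls and initial values, forced by $(\bar z-\mu)^w$. Thus $\|e-\bar e\|\le\kappa\sqrt{\bar\omega_N}\,b$. Also $\|e\|\le\kappa b$. By \eqref{grad},
\begin{equation}\label{step}
\Big|\langle\nabla(u),v\rangle-\frac1N\sum_i[\bar e_i,\zeta_i]\Big|\le\kappa\sqrt{\bar\omega_N}\,b\,\|c\|.
\end{equation}

Since $H^\circ$ is symmetric and $H^\circ\widehat\Theta=0$, \eqref{graph} gives $\langle H^\circ\bar z_i,\zeta_i\rangle=\langle H^\circ\mu_i,\nu_i\rangle$. Applying \eqref{ito} to $\bar z_i$, we get
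\begin{equation}\label{exact}
[\bar e_i,\zeta_i]=\langle\Psi_i(a),c_i\rangle+R_i,
\end{equation}
where
$$
R_i=\E\Big[\int_0^T\langle L\mu_i^w+l_i,\zeta_i-\nu_i\rangle dt-\big\langle G(\Gamma_0m_i^w(T)+\eta_{0i}),(\bar y_i-y_i)(T)\big\rangle\Big].
$$
The process $\E[\bar y_i-y_i\mid\mathcal F_T^0]$ solves a homogeneous linear equation with initial value zero, so it vanishes. Hence $\mathcal F_T^0$-measurable terms, such as $l_i$ and $\eta_{0i}$, contribute nothing to $R_i$. In the remaining part of $N^{-1}\sum_iR_i$, move $w$ to the second factor and use the second bound in \eqref{small}. That part is at most $\kappa\sqrt{\bar\omega_N}\,b\|c\|$ in absolute value. Together with \eqref{step}, this proves \eqref{red}.
\end{proof}

\subsection{A complex Riccati equation and the open-loop centralized Nash equilibrium}

For $\lambda\in\mathbb C$ and $K\in\mathbb C^{n\times n}$ put
$$
H(t,K,\lambda)=H^\circ+\lambda L+J^\top K(\bA+\lambda\bE)+\bA^\top KJ+\tC^\top K(\tC+\lambda\tF),
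$$
and consider
\begin{equation}\label{K}
\dot K+\Sch\big(H(t,K,\lambda)\big)=0,\qquad K(T)=-\lambda G\Gamma_0.
\end{equation}

\begin{mydef}
An absolutely continuous solution of \eqref{K} is {\rm regular} if $H_{uu}^{-1}$ exists a.e.\ and is essentially bounded along it. The set of $\lambda$ for which there is a regular solution on $[0,T]$ is denoted by $\Reg$. The {\rm limiting pseudospectrum} of the networks is
$$
\Sigma=\Big\{\lambda\in\mathbb C:\ \liminf_{N\to\infty}s_{\min}(\lambda I-w^N)=0\Big\},
$$
where $s_{\min}$ is the smallest singular value.
\end{mydef}

Regular solutions are unique, by Gronwall's inequality. The set $\Sigma$ is compact and lies in $\{|\lambda|\le\rho\}$. Note that $\Reg$ depends only on the coefficients and $\Sigma$ only on the networks.

\begin{myremark}\label{rem:SS}
In the model of \cite{SS} with $\lambda=1$, we have $H_{uu}=\mathcal R+\widetilde D^\top K\widetilde D$, and \eqref{K} is equation (3.19) of that paper. The term $\widetilde C^\top K\widetilde C$ is missing from (3.19) as printed, but it is present in the equation given there for $P+K$.
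\end{myremark}

We now allow complex controls. Let $\mu=(m,a)$ solve
\begin{equation}\label{primal}
dm=(\bA+\lambda\bE)\mu\,dt+(\tC+\lambda\tF)\mu\,dW_0,
\end{equation}
let $\nu=(y,c)$ solve \eqref{test}, and put
$$
B_s(\mu,\nu)=\E\Big[\int_s^T\nu^*(H^\circ+\lambda L)\mu\,dt-\lambda\,y(T)^*G\Gamma_0m(T)\Big].
$$
For the game with initial time $s$, define $M_s(\lambda)$ on $\U$ by $\langle M_s(\lambda)a,c\rangle=B_s(\mu,\nu)$, with $m(s)=y(s)=0$. Conditioning on $W_0$ commutes with solving \eqref{primal} and \eqref{test}. Hence $M_s(\lambda)$ commutes with the orthogonal projection onto $\U^0$.

\begin{mypro}\label{prop:ric}
(i) The set $\Reg$ is open and contains $0$, and $K(t,\lambda)$ is holomorphic in $\lambda\in\Reg$. For these $\lambda$ the operator $M_s(\lambda)$ is invertible. Its inverse is bounded uniformly in $s$, in $N$ and in $\lambda$ on compact subsets of $\Reg$.

(ii) If $M_s(\lambda)$ maps $\U^0$ onto $\U^0$ for every $s\in[0,T)$, then $\lambda\in\Reg$.
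\end{mypro}

\begin{proof}
(i) For $\lambda=0$ the solution is $K=0$. In a small tube around a regular solution, the vector field of \eqref{K} is holomorphic in $(K,\lambda)$ and bounded uniformly in $t$. Dependence of solutions on parameters gives openness, holomorphy, and locally uniform bounds on $K$ and $H_{uu}^{-1}$.

Given a regular solution on $[s,T]$, put $\Theta_1=-H_{uu}^{-1}H_{ux}$ and $\Theta_2=-(H_{xu}H_{uu}^{-1})^*$. It\^o's formula for $y^*Km$ gives, for any square integrable values at time $s$,
\begin{equation}\label{square}
B_s(\mu,\nu)=\E\Big[y(s)^*K(s)m(s)+\int_s^T(c-\Theta_2y)^*H_{uu}(a-\Theta_1m)\,dt\Big].
\end{equation}
For zero initial values, the maps $a\mapsto a-\Theta_1m$ and $c\mapsto c-\Theta_2y$ are isomorphisms. Their inverses are obtained by solving closed-loop equations with bounded coefficients. This proves (i).

(ii) Surjectivity gives $\delta_s>0$ with $\|M_s(\lambda)^*c\|\ge\delta_s\|c\|$ on $\U^0$. No uniformity in $s$ is needed.

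{\it Step 1: extension.} Suppose that a regular solution exists on $[s,T]$, where $0<s\le T$, and that $|K(s)|\le k_1$. Let $I_h=[(s-h)^+,s]$. Take $c$ equal to zero before $I_h$, deterministic on $I_h$, and equal to $\Theta_2y$ after $s$. Apply \eqref{square} on $[s,T]$, and It\^o's formula with the constant matrix $K(s)$ on $I_h$. For every $a\in\U^0$ we find
$$
\langle M_0(\lambda)a,c\rangle=\E\int_{I_h}\nu^*H(t,K(s),\lambda)\mu\,dt.
$$
Here $\E\int_{I_h}|m|^2dt\le\kappa h\|a\|^2$ and $\E\int_{I_h}|y|^2dt\le\kappa h\|c\|_{L^2(I_h)}^2$. Therefore
$$
\delta_0\|c\|_{L^2(I_h)}\le\|M_0(\lambda)^*c\|\le\|H_{uu}(\cdot,K(s),\lambda)^*c\|_{L^2(I_h)}+\kappa(1+k_1)\sqrt h\,\|c\|_{L^2(I_h)}.
$$
Fix $h$ so that $\kappa(1+k_1)\sqrt h\le\delta_0/2$. Since $c$ is arbitrary on $I_h$, the square matrix $H_{uu}(t,K(s),\lambda)$ has an inverse of norm at most $2/\delta_0$ for a.e.\ $t\in I_h$. On $I_h$ the vector field is thus bounded and Lipschitz in a ball of fixed radius around $K(s)$. So the regular solution extends to $[(s-h_1)^+,T]$, where $h_1>0$ depends on $k_1$ but not on $s$.

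{\it Step 2: no blow-up.} Let $s_*$ be the infimum of the $s$ for which a regular solution exists on $[s,T]$. Step 1 gives $s_*<T$. Take $s\in(s_*,T)$ and a unit vector $y_0$. Let $\nu=(y,c)$ solve \eqref{test} on $[s,T]$ with $y(s)=y_0$ and $c=\Theta_2y$. By \eqref{square},
$$
B_s(\mu,\nu)=y_0^*K(s)\,\E m(s)
$$
for every solution $\mu$ of \eqref{primal}. Choosing $a=0$ and deterministic $m(s)$ gives $|K(s)^*y_0|\le\kappa(1+\|c\|)$.

Extend $c$ by zero to $[s_*,T]$, and let $\nu'$ be the trajectory with this control that starts from zero at $s_*$. It vanishes before $s$. After $s$, the difference $\nu-\nu'$ is the uncontrolled trajectory from $y_0$. If $\mu$ starts from zero at $s_*$, then $|\E m(s)|\le\kappa\sqrt{s-s_*}\,\|a\|$. Hence
$$
|\langle M_{s_*}(\lambda)a,c\rangle|=|B_s(\mu,\nu')|\le\kappa\big(1+\sqrt{s-s_*}\,|K(s)^*y_0|\big)\|a\|.
$$
This bounds $\delta_{s_*}\|c\|$, and so
$$
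|K(s)^*y_0|\le\kappa+\kappa\delta_{s_*}^{-1}\big(1+\sqrt{s-s_*}\,|K(s)^*y_0|\big).
$$
Thus $K(s)$ stays bounded as $s\downarrow s_*$. Step 1 now shows that $s_*=0$ and that the solution is regular on $[0,T]$.
\end{proof}

The next result gives regularity on every horizon, with no restriction on $\bC$ and $\tC$.

\begin{mypro}
Suppose that $\bE=\bF=\tF=0$ and $P\ge0$. Suppose also that, for some $\delta'>0$ and all complex $z=(x,u)$,
$$
\operatorname{Re}z^*\bQ(I-\lambda\bG)z\ge\delta'|u|^2,\qquad\operatorname{Re}x^*G(I-\lambda\Gamma_0)x\ge0.
$$
Then $\lambda\in\Reg$.
\end{mypro}

\begin{proof}
Equations \eqref{primal} and \eqref{test} coincide. It\^o's formula for $m^*Pm$ gives
$$
\langle M_s(\lambda)a,a\rangle=\E\Big[\int_s^T\mu^*\big(\bQ(I-\lambda\bG)+\bC^\top P\bC\big)\mu\,dt+m(T)^*G(I-\lambda\Gamma_0)m(T)\Big].
$$
The real part is at least $\delta'\|a\|^2$. Apply the Lax--Milgram theorem and Proposition \ref{prop:ric}(ii).
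\end{proof}

To return to the network we use the holomorphic functional calculus. If $\Phi$ is operator-valued and holomorphic near the spectrum of $w$, put
\begin{equation}\label{calc}
\Phi(w)=\frac1{2\pi\mathrm i}\oint(\lambda I-w)^{-1}\otimes\Phi(\lambda)\,d\lambda,
\end{equation}
where the first factor acts on the index of the agent. By the resolvent identity, $\Phi\mapsto\Phi(w)$ preserves products.

Write $M=M_0$. The Picard iterates for \eqref{primal} are polynomials in $\lambda$ and converge in operator norm, locally uniformly in $\lambda$. The iterates for \eqref{mean} with zero data are the same polynomials in $w$. Hence $M$ is entire, with local bounds independent of $N$, and
\begin{equation}\label{PsiM}
\Psi(a)=M(w)a+\Psi(0).
\end{equation}

\begin{mythm}\label{thm:cen}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, and let $\Sigma\subset\Reg$. There are $N_0$ and $\kappa$ such that, for $N\ge N_0$, every initial time and all data, Problem \ref{P1} has a unique solution $u^*$. It satisfies $\|u^*\|\le\kappa\|\dd\|$ and
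\begin{equation}\label{stab}
\|u-u^*\|^2\le\frac\kappa N\sum_i\varepsilon_i(u)\qquad\text{for all }u\in\U^N.
\end{equation}
\end{mythm}

\begin{proof}
Choose a cycle $\mathcal C$ in $\Reg\setminus\Sigma$ with winding number one on $\Sigma$ and zero outside $\Reg$. Let $\mathcal O\supset\Sigma$ be the open set where the winding number is one. The functions $\lambda\mapsto s_{\min}(\lambda I-w^N)$ are $1$-Lipschitz and at least $|\lambda|-\rho$. By compactness and the definition of $\Sigma$, they have a common positive lower bound on $\mathbb C\setminus\mathcal O$ for large $N$. So the spectrum of $w$ lies in $\mathcal O$, and its resolvent is uniformly bounded on $\mathcal C$. Apply \eqref{calc} to $\Phi=M^{-1}$ along $\mathcal C$. By Proposition \ref{prop:ric}(i), $M(w)$ is invertible and
\begin{equation}\label{Minv}
\|M(w)^{-1}\|\le\kappa .
\end{equation}

Let $\mathcal M_N$ and $\cS'$ be the linear parts of $\nabla$ and $\cS$. Lemma \ref{lem:red} with zero data gives
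$$
\|\cS_0^*\mathcal M_N\cS'-M(w)\|\le\kappa\sqrt{\bar\omega_N}.
$$
By \eqref{Sbound} and \eqref{Minv}, $\mathcal M_N$ has a uniformly bounded inverse for large $N$. By \eqref{gap}, the Nash equilibria are exactly the zeros of $\nabla$. There is therefore exactly one, and $\|u-u^*\|\le\kappa\|\nabla(u)\|$. This gives \eqref{stab}. Finally, $\|\nabla(0)\|\le\kappa\|\dd\|$ by \eqref{grad} and the standard estimate.
\end{proof}

\subsection{Open-loop decentralized Nash equilibrium}

Let $\Sigma\subset\Reg$ and $N\ge N_0$. Let $\mathbf K(t)$ and $\mathbf H(t)$ be obtained from $K(t,\lambda)$ and $H(t,K(t,\lambda),\lambda)$ by \eqref{calc}. They are real, since \eqref{K} is invariant under conjugation. As \eqref{calc} preserves products, $\mathbf K$ solves \eqref{K} with $w$ in place of $\lambda$, and $\mathbf H_{uu}^{-1}$ is bounded. Let $(\varphi,\beta)$ be the $\mathbb F^0$-adapted solution of the linear backward equation
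\begin{equation}\label{phi}
\left\{\begin{aligned}
d\varphi&=-\big(r_x-\mathbf H_{xu}\mathbf H_{uu}^{-1}r_u\big)dt+\beta\,dW_0,\qquad\varphi(T)=-G\eta_0,\\
r&=l+\bA^\top\varphi+\tC^\top(\mathbf K\widetilde g+\beta)+J^\top\mathbf Kf .
\end{aligned}\right.
\end{equation}
Here $\varphi,\beta,l,f,\widetilde g,\eta_0$ are families, on which the model coefficients act agent by agent. Define $\bar a$ by closing \eqref{mean} with
\begin{equation}\label{abar}
\bar a=-\mathbf H_{uu}^{-1}(\mathbf H_{ux}m+r_u).
\end{equation}

\begin{mythm}\label{thm:dec}
Under the hypotheses of Theorem \ref{thm:cen}, for $N\ge N_0$ the strategies
\begin{equation}\label{ubar}
\bar u_i=\bar a_i+\Theta(\bar x_i-m_i),
\end{equation}
with $\bar x_i$ given by \eqref{aux}, are decentralized and satisfy $\|\bar u\|\le\kappa\|\dd\|$. Moreover,
\begin{equation}\label{rate}
\frac1N\sum_i\varepsilon_i(\bar u)+\|\bar u-u^*\|^2\le\kappa\,\bar\omega_N\|\dd\|^2.
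\end{equation}
\end{mythm}

\begin{proof}
The family $\bar a$ is $\mathbb F^0$-adapted, so $\bar u=\cS\bar a$ is decentralized. For $c\in\U^N$, It\^o's formula for $\langle\mathbf Km+\varphi,y\rangle$ turns \eqref{Psi} into
$$
\langle\Psi(\bar a),c\rangle=\E\int_0^T\Big(\langle\mathbf H\mu+r,\nu\rangle-\big\langle\Sch(\mathbf H)m+r_x-\mathbf H_{xu}\mathbf H_{uu}^{-1}r_u,\ y\big\rangle\Big)dt,
$$
with inner products averaged over the agents. By \eqref{abar}, the control block of $\mathbf H\mu+r$ is zero, and its state block cancels the second term. Hence $\Psi(\bar a)=0$.

By \eqref{PsiM}, \eqref{Minv} and \eqref{Sbound}, both $\|\bar a\|$ and $\|\bar u\|$ are at most $\kappa\|\dd\|$. Lemma \ref{lem:red} then gives $\|\nabla(\bar u)\|\le\kappa\sqrt{\bar\omega_N}\|\dd\|$. Now \eqref{rate} follows from \eqref{gap} and \eqref{stab}.
\end{proof}

We call the data {\it identical} if the $\xi_i$ have the same law and the other data do not depend on $i$. In this case the error can be bounded for each agent, and the strategies need no knowledge of the network.

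\begin{mythm}\label{thm:each}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. Suppose that $w\one=\one$, that the data are identical and that $1\in\Reg$. Define $\bar u$ by \eqref{mean}, \eqref{aux} and \eqref{phi}--\eqref{ubar}, with $w$ replaced by the number $1$. Then, whenever $\omega_i\le\omega_*$,
\begin{equation}\label{each}
\varepsilon_i(\bar u)\le\kappa\|\dd\|^2\sum_jw_{ij}^2 .
\end{equation}
If also $\Sigma\subset\Reg$ and $N\ge N_0$, this profile is the one in Theorem \ref{thm:dec}.
\end{mythm}

\begin{proof}
All the $\mu_i$ are equal, so $\mu_i^w=\mu_i$, and $\|\mu_i\|\le\kappa\|\dd\|$. The computation in the previous proof gives $\Psi(\bar a)=0$. The last assertion follows from \eqref{Minv}.

Since $\bar a$ is $\mathbb F^0$-adapted, $R_i=0$ in \eqref{exact}. As $\cS_0$ is onto, $[\bar e_i,\zeta]=0$ for every solution $\zeta$ of \eqref{iso}. The standard estimate for one agent gives $\|\bar e_i\|\le\kappa\|\dd\|$ and $\|e_i-\bar e_i\|\le\kappa\|(z-\mu)_i^w\|$. By \eqref{grad},
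\begin{equation}\label{gi}
\|\nabla_i(\bar u)\|\le\kappa\big(\|(z-\mu)_i^w\|+\sqrt{\omega_i}\,\|\dd\|\big).
\end{equation}

Put $\chi_j=(x_j-m_j,\ \bar x_j-m_j)$. Then $z_j-\mu_j=(x_j-m_j,\ \Theta(\bar x_j-m_j))$ is a bounded linear function of $\chi_j$. The drift and the $dW_0$ coefficient of $\chi_j$ are bounded linear functions of $(\chi_j,\chi_j^w)$, the same for all $j$. Its $dW_j$ coefficient is such a function plus a process of norm at most $\kappa\|\dd\|$. Define
$$
\psi(t)=\sup\Big\{\E\Big|\sum_jh_j\chi_j(t)\Big|^2:\ h\in\mathbb R^N,\ \sum_jh_j^2\le1\Big\}.
$$
The same supremum for $\chi^w$ is at most $\rho^2\psi(t)$, because $\sum_jh_j\chi_j^w=\sum_j(w^\top h)_j\chi_j$. In particular $\E|\chi_j|^2+\E|\chi_j^w|^2\le\kappa\psi$ for each $j$. The initial values are centered and independent, and the integrals against different $W_j$ are orthogonal. Consequently
$$
\psi(t)\le\kappa\|\dd\|^2+\kappa\int_0^t\psi(s)\,ds,
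$$
and $\psi\le\kappa\|\dd\|^2$. Taking $h$ proportional to the $i$th row of $w$ gives $\|(z-\mu)_i^w\|^2\le\kappa\omega_i\|\dd\|^2$. Now \eqref{gi} and \eqref{gap} prove \eqref{each}.
\end{proof}

\subsection{The converse, and comparison with the complete graph}

\begin{mythm}\label{thm:iff}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. The following are equivalent.

(a) For every initial time and every bounded sequence of data, Problem \ref{P1} has solutions for all large $N$ that form a bounded sequence.

(b) For every initial time and every bounded sequence of data, Problem \ref{P2} has a solution.

(c) $\Sigma\subset\Reg$.
\end{mythm}

\begin{proof}
Theorems \ref{thm:cen} and \ref{thm:dec} show that (c) implies (a) and (b). Assume (a) or (b), and fix $\lambda\in\Sigma$. We prove that $M(\lambda)$ maps $\U^0$ onto itself. The same argument applies at every initial time, so Proposition \ref{prop:ric}(ii) then gives $\lambda\in\Reg$.

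{\it Step 1: choice of data.} Take a bounded sequence of real families $a^\circ\in(\U^0)^N$. Let $(m_i^\circ,a_i^\circ)$ solve \eqref{test} from zero, and put $\mu_i=(m_i^\circ,0)$ and $\vartheta_i=(0,a_i^\circ)$. Choose the bounded sequence of data
\begin{gather*}
\xi_i=0,\qquad f_i=\bA\vartheta_i-\bE\mu_i^w,\qquad g_i=\bC\vartheta_i-\bF\mu_i^w,\qquad\widetilde g_i=\tC\vartheta_i-\tF\mu_i^w,\\
\eta_i=-\vartheta_i-\bG\mu_i^w,\qquad\eta_{0i}=-\Gamma_0(m^\circ)_i^w(T).
\end{gather*}
Then $\mu$ solves \eqref{mean} with $a=0$, and the terminal term in \eqref{Psi} vanishes. Since $J\vartheta_i=0$, we have $L\mu_i^w+l_i=H^\circ\vartheta_i$. Hence $\Psi_i(0)=M(0)a_i^\circ$.

By hypothesis there are bounded profiles $u$ whose average Nash error tends to zero. By \eqref{gap}, $\|\nabla(u)\|\to0$. By \eqref{Sbound}, \eqref{red} and \eqref{PsiM}, the families $a=\cS^{-1}u$ are bounded and
\begin{equation}\label{approx}
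\|M(w)a+M(0)a^\circ\|\to0 .
\end{equation}
Treating real and imaginary parts separately, we obtain bounded $a$ satisfying \eqref{approx} for complex $a^\circ$ as well.

{\it Step 2: an approximate eigenvector.} A square matrix and its transpose have the same singular values. So along a subsequence there are $h\in\mathbb C^N$ with $N^{-1}|h|^2=1$ and $N^{-1}|(w^\top-\lambda I)h|^2\to0$. Put $\pi_Na=N^{-1}\sum_jh_ja_j$. Then $\|\pi_N\|\le1$ and $\|\pi_Nw-\lambda\pi_N\|\to0$. It follows that
$$
\|\pi_N(\lambda'I-w)^{-1}-(\lambda'-\lambda)^{-1}\pi_N\|\to0\qquad\text{uniformly on }|\lambda'|=\rho+1.
$$
By \eqref{calc}, $\|\pi_NM(w)-M(\lambda)\pi_N\|\to0$.

Given $c\in\U^0$, take $a_j^\circ=\overline{h_j}\,c$, so that $\pi_Na^\circ=c$. Applying $\pi_N$ to \eqref{approx} gives
$$
\|M(\lambda)\pi_Na+M(0)c\|\to0.
$$
Project onto $\U^0$, which does not depend on $N$, and pass to a weak limit. This shows that $M(0)c\in M(\lambda)\U^0$. Since $0\in\Reg$, the operator $M(0)$ maps $\U^0$ onto itself, and the proof is complete.
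\end{proof}

\begin{mycor}\label{cor:class}
Let Assumptions \ref{A1} and \ref{A3} hold, and consider sequences of networks with $\bar\omega_N\to0$. Statements (a) and (b) of Theorem \ref{thm:iff} hold

(i) for a sequence with $\|w^N-\one\one^\top/N\|\to0$ if and only if $1\in\Reg$;

(ii) for all symmetric doubly stochastic sequences if and only if $[-1,1]\subset\Reg$;

(iii) for all doubly stochastic sequences if and only if $\{|\lambda|\le1\}\subset\Reg$.
\end{mycor}

\begin{proof}
In (i), $\Sigma=\{0,1\}$. A doubly stochastic matrix has norm one, so $\Sigma$ lies in $[-1,1]$ in case (ii) and in the unit disc in case (iii). It remains to show that every point of these sets belongs to $\Sigma$ for some admissible sequence.

Each $\lambda\in[-1,1]$ is an eigenvalue of the $2\times2$ matrix with diagonal entries $(1+\lambda)/2$ and other entries $(1-\lambda)/2$. Each $\lambda$ in the disc is a limit, as $p\to\infty$, of convex combinations of the $p$th roots of unity. These are eigenvalues of $p\times p$ stochastic circulant matrices. In both cases, take the Kronecker product with the $p\times p$ matrix with entries $1/p$. This keeps the eigenvalue and gives $\bar\omega_N\le1/p$.
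\end{proof}

\begin{mycor}\label{cor:SS}
Consider the model of \cite{SS} under Assumption \ref{A3}, with no sign condition on $Q$ or $G$. If $1\in\Reg$, the strategies of Theorem \ref{thm:each} satisfy $\max_i\varepsilon_i(\bar u)=O(1/N)$ and $\|\bar u-u^*\|^2=O(1/N)$. Conversely, if Problem \ref{P2} has a solution for every initial time and all identical data independent of $N$, then $1\in\Reg$.
\end{mycor}

\begin{proof}
Here $\Sigma=\{0,1\}$ and $\omega_i=\bar\omega_N=1/N$, so the first part follows from Theorems \ref{thm:dec} and \ref{thm:each}. For the converse, take $\lambda=1$ and $h=\one$ in the proof of Theorem \ref{thm:iff}. The data used there are then identical and independent of $N$.
\end{proof}

\begin{myremark}
In this model \eqref{ubar} is the feedback formula of \cite[Theorem 3.4]{SS}. Assumptions 3.3 and 3.4 of \cite{SS}, with the inequalities read uniformly in time, imply our Assumption \ref{A3} and $1\in\Reg$. The finite-$N$ Assumptions 3.1 and 3.2 of \cite{SS} are not needed. Neither is the positivity of $\mathcal R+\widetilde D^\top K\widetilde D$. For example, let $dx_i=u_i\,dW_0$, $Q=0$, $R=G=1$ and $\Gamma_0=3$. Then $P=1$, $K=-3$ and $\mathcal R+\widetilde D^\top K\widetilde D=-1$, and Corollary \ref{cor:SS} applies.
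\end{myremark}

\section{An application to production networks}

Let $x_i$ be the excess inventory of firm $i$, and let $u_i$ be its production adjustment. Consider
\begin{equation}\label{ex}
\begin{gathered}
dx_i=(u_i+\alpha x_i^w)dt+dW_i+\sigma\,dW_0,\qquad x_i(0)=0,\\
\mathcal J_i=\frac12\E\Big[\int_0^Tu_i^2dt+\big(x_i(T)-\gamma x_i^w(T)\big)^2\Big],
\end{gathered}
\end{equation}
with real constants $\alpha,\gamma,\sigma$. Write $\tau=T-t$. Then $P=1/(1+\tau)$ and $\mathcal R=H_{uu}=1$. The sum $\Pi=P+K$ solves $\dot\Pi=\Pi^2-\lambda\alpha\Pi$ with $\Pi(T)=1-\lambda\gamma$, so
$$
\Pi=\frac{(1-\lambda\gamma)e^{\lambda\alpha\tau}}{\Delta_\lambda(\tau)},\qquad\Delta_\lambda(\tau)=1+(1-\lambda\gamma)\int_0^\tau e^{\lambda\alpha s}ds.
$$
Thus $\lambda\in\Reg$ if and only if $\Delta_\lambda$ has no zero on $[0,T]$.

\medskip\noindent{\bf Nonreal parameters are needed.} Let $\gamma=0$ and $\alpha\ne0$. Every real $\lambda$ is regular, for every $T$. For $\lambda=\varsigma/(\alpha T)\neq0$, the equation $\Delta_\lambda(T)=0$ reads $e^\varsigma-1+\varsigma/T=0$. By Hurwitz's theorem it has a root tending to $2\pi\mathrm i$ as $T\to\infty$. So for large $T$ the unit disc contains a point outside $\Reg$. By Corollary \ref{cor:class}, statements (a) and (b) then hold on all symmetric doubly stochastic sequences with $\bar\omega_N\to0$, but fail on some directed ones.

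\medskip\noindent{\bf Eigenvalues are not enough.} Let $\alpha=0$ and $\gamma<0$, so that a firm wants less stock when its suppliers hold more. Arrange $N=pq$ firms in $q\ge3$ tiers of size $p$, with $p,q\to\infty$. For a firm in tier $\ell\ge2$, let $x_i^w$ be the average over tier $\ell-1$. For a firm in tier $1$, let it be the average over tier $1$. Then $w\one=\one$, $\|w\|=\sqrt2$ and $\bar\omega_N=2/p$. The eigenvalues of $w$ are $0$ and $1$, as for the complete graph, and both are regular.

\begin{mypro}\label{prop:chain}
Put $\theta=|\gamma|T/(1+T)$, and let $\bar u$ be the strategies of Theorem \ref{thm:each}.

(i) The set $\Sigma$ is the closed unit disc, and $\Sigma\subset\Reg$ if and only if $\theta<1$.

(ii) For every $N$ there is a unique Nash equilibrium $u^*$. Every firm outside tier $1$ has $\varepsilon_i(\bar u)=\theta^2/(4p)$.

(iii) If $\theta<1$, then $\|u^*-\bar u\|^2=O(1/p)$. If $\theta>\theta_1>1$, then $\|u^*\|^2\ge\kappa^{-1}\theta_1^{2q}/N$.
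\end{mypro}

\begin{proof}
(i) The matrix $w$ preserves the vectors that are constant on tiers and vanishes on their orthogonal complement. On the former, $(\lambda I-w)h=b$ reads $(\lambda-1)h_1=b_1$ and $\lambda h_\ell=h_{\ell-1}+b_\ell$ for $\ell\ge2$. For $|\lambda|>1$ this recursion gives a resolvent bound independent of $q$. For $|\lambda|<1$, the vector $h_\ell=\lambda^{q-\ell}$ is an approximate eigenvector. So $\Sigma$ is the closed disc. From $\Delta_\lambda(\tau)=1+(1-\lambda\gamma)\tau$ we get $\mathbb C\setminus\Reg=(-\infty,-1/\theta]$.

(ii) Write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Each cost is strictly convex in the firm's own control, and
\begin{equation}\label{foc}
\nabla_i(u)(t)=u_i(t)+c_i\,\E_t\big[x_i(T)-\gamma x_i^w(T)\big],
\end{equation}
where $c_i=1-\gamma/p$ in tier $1$ and $c_i=1$ elsewhere. The operator $(\mathcal Ku)(t)=\E_t\int_0^Tu\,ds$ is self-adjoint and nonnegative on $\U$. Since $\gamma<0$, the equations $\nabla_i=0$ in tier $1$ form a closed coercive system. Each later tier is then determined by inverting $I+\mathcal K$. This proves existence and uniqueness.

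Under $\bar u$ we have $x_j(T)-m_j(T)=\int_0^T(1+\tau)^{-1}dW_j$. The identity $[\bar e_i,\zeta]=0$ from the proof of Theorem \ref{thm:each} says that $\bar u_i+\E_t[x_i(T)-\gamma m_i(T)]=0$. So outside tier $1$,
$$
\nabla_i(\bar u)(t)=-\gamma\,\E_t\big[x_i^w(T)-m_i(T)\big].
$$
This is a martingale with integrand $-\gamma/(p(1+\tau))$ against each of $p$ Brownian motions. On martingales starting from zero, $\mathcal K$ multiplies the integrands by $\tau$. Therefore
$$
\varepsilon_i(\bar u)=\tfrac12\big\langle(I+\mathcal K)^{-1}\nabla_i,\nabla_i\big\rangle=\frac{\gamma^2}{2p}\int_0^T\frac{\tau\,d\tau}{(1+\tau)^3}=\frac{\theta^2}{4p}.
$$

(iii) The first claim follows from (i) and Theorems \ref{thm:dec} and \ref{thm:each}. For the second, fix a firm $j$ in tier $2$. Let $Z_\ell$ be the integrand against $W_j$ in the martingale representation of the average of $x_i^*(T)$ over tier $\ell$. By \eqref{ex} and \eqref{foc}, $Z_1=0$ and
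$$
(1+\tau)Z_\ell=\gamma\tau Z_{\ell-1}+p^{-1}1_{\{\ell=2\}},\qquad\ell\ge2.
$$
Hence $Z_q=p^{-1}(1+\tau)^{-1}\big(\gamma\tau/(1+\tau)\big)^{q-2}$. Let $U$ be the average control in tier $q$. Since $q\ge3$, the variable $\int_0^TU\,dt$ has the integrand $Z_q$ against each of the $p$ noises of tier $2$. So $T\|U\|^2\ge p\int_0^TZ_q^2dt$, and
$$
\|u^*\|^2\ge\frac pN\|U\|^2\ge\frac1{NT}\int_0^T\Big(\frac{|\gamma|\tau}{1+\tau}\Big)^{2q-4}\frac{d\tau}{(1+\tau)^2}.
$$
The base of the power exceeds $\theta_1$ on a fixed interval ending at $T$. This proves the claim.
\end{proof}

Part (ii) shows that the order in \eqref{each} is attained. If $\theta>1$ and $p=q$, the profile $\bar u$ is bounded and is an $O(N^{-1/2})$-Nash equilibrium, while the norm of the exact equilibrium grows at least exponentially in $\sqrt N$. Each tier amplifies the sampling noise of the previous one, much as in the bullwhip effect \cite{LPW}.

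\section{Conclusion}

For LQ games with common noise and controlled diffusions, under Assumptions \ref{A1}, \ref{A2} and \ref{A3}, the inclusion $\Sigma\subset\Reg$ decides whether bounded decentralized asymptotic equilibria exist for all initial times and all bounded data. The theorem of Si and Shi corresponds to $\Sigma=\{0,1\}$. The converse concerns bounded sequences of controls, and for agent-dependent data the Nash error is averaged over the agents. Three cases are not covered: (i) networks of bounded degree, where $\bar\omega_N$ does not vanish; (ii) matrix coefficients that differ between agents; (iii) closed-loop equilibria of the $N$-player game.

\end{document}
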